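# Tracking Regret for Online Submodular Optimization by Gradient Descent Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsuoka, Ito, and Ohsaka (2021) showed that online submodular minimization admits an efficient algorithm with expected tracking regret at most $16\sqrt{T(n+P+\log(5+\log T))}$. Here $T$ is the horizon, $n$ is the size of the ground set, and $P$ is the unknown path-length of the comparator. We give a simpler, self-contained proof, with the stronger bound $3\sqrt{T(n+P)}$. Our algorithm has no expert algorithm to select a learning rate. It composes gradient descent learners, each of which may edit the prediction of its predecessor, and its analysis is one telescoping inequality applied to two comparators. The same construction improves their bound for unconstrained submodular maximization by a factor of $\sqrt n$.

## 1 INTRODUCTION

A function $f\colon 2^{[n]}\to\mathbb R$ is *submodular* when the marginal value $f(X\cup\{i\})-f(X)$ of an element $i\notin X$ can only fall as $X$ grows. In *online submodular minimization*, a player repeatedly commits to a subset and then pays its value under a newly revealed submodular function. Static regret compares the total payment with that of the best single subset. *Tracking regret* compares it with that of a sequence of subsets, and may grow with the number $P$ of insertions and deletions along that sequence.

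The difficulty is that one algorithm must serve every $P$. Gradient descent needs a small learning rate to compete with a slow comparator and a large one to compete with a fast comparator. Matsuoka et al. (2021) therefore run many learning rates in parallel and select among them by multiplicative weights. Their proof needs two kinds of learner and a regret theorem for each. We show that the first kind is enough.

**Table 1:** Expected tracking regret when $P$ is unknown.

| Problem setting | Matsuoka et al. (2021) | This paper |
|---|---|---|
| Minimization | $16\sqrt{T(n+P+\log(5+\log T))}$ (their Theorem 2) | $3\sqrt{T(n+P)}$ (Theorem 1) |
| Unconstrained maximization, ratio $1/2$ | $\tilde O(\sqrt{nT(n+P)})$ (their Theorem 4) | $4\sqrt{T(n+P)}$ (Theorem 2) |

### 1.1 Our Contributions

Our main contribution is a simpler proof of the minimization guarantee, which we take as the main theorem of Matsuoka et al. (2021). The idea is to let gradient descent learn an *edit* of a given prediction, consisting of an insertion probability and a deletion probability for each element. Two edits matter.

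- One edit overwrites the prediction with the comparator. Competing with it gives the usual tracking bound for learning rate $\eta$.
- The other edit does nothing. Gradient descent starts there, so competing with it costs only $\eta T$, with no $1/\eta$ term.

We compose such learners with rates $1/2,1/4,1/8,\dots$. The learner with the right rate tracks the comparator, and the losses added by the later learners form a geometric series.

The proof invokes no external result. Compared with the original, it removes the regret theorem for the expert problem, along with its exponential potential and its separate learning rate. No new regret lemma takes its place. The model and the $\tilde O(n\cdot\mathrm{EO})$ time per round are unchanged, where $\mathrm{EO}$ is the cost of one function evaluation. Together with the trivial bound $T$, the result matches the lower bound $\Omega(\min\{\sqrt{T(n+P)},T\})$ of Matsuoka et al. (2021, Theorem 5).

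The simplification comes from changing the algorithm. The complete proof occupies Sections 3 and 4.1. Section 4.2 is a further application, and Appendix A records that our two lemmas also recover the stated bound for the original algorithm. We do not treat size-constrained maximization.

### 1.2 Related Work

Hazan and Kale (2012) reduced online submodular minimization to linear optimization through the greedy vectors of Edmonds (1970) and the extension of Lovász (1983). They also bounded these vectors independently of $n$. The path-length analysis of gradient descent goes back to Zinkevich (2003). Lemmas 1 and 2 are versions of these known facts.

The standard treatment of an unknown path-length is to aggregate a geometric grid of learning rates by exponential weights (Zhang et al., 2018). Their algorithm already attains the optimal order for convex losses, so we claim no conceptual novelty for removing the $\log\log T$ term.

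Combining time scales *sequentially* is also an existing idea, and it is the closest to ours. Kapralov and Panigrahy (2011) use a combiner that loses almost nothing against one of its two inputs, a trade-off studied earlier by Even-Dar et al. (2007). Cutkosky (2020) chains parameter-free learners, and Zhang et al. (2022) chain copies of gradient descent through the Kapralov–Panigrahy combiner. Pasteris et al. (2024) chain restarted learners through two-expert exponential weights and, as we do, sum the overhead as a geometric series. The recent reduction of Wang et al. (2026) uses their algorithm as a black box for convex losses. Each of these chains needs a combiner or a parameter-free learner with its own analysis.

Jacobsen and Cutkosky (2022), following Cutkosky (2019), avoid a combiner by adding the predictions of their learners. This relies on parameter-free mirror descent over an unbounded domain and costs logarithmic factors.

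The step we have not found in earlier work is the edit parametrization, under which a single run of plain gradient descent is both the base learner and the combiner. An edit amounts to a $2\times2$ stochastic matrix for each element, an object familiar from swap regret (Blum and Mansour, 2007).

## 2 PROBLEM SETTINGS

The player knows $n$ and $T$. In round $t$, the adversary fixes a submodular function $f_t\colon2^{[n]}\to[0,1]$. This function may depend on earlier rounds, but not on the player's random choice in round $t$. The player selects $X_t\subseteq[n]$ without seeing $f_t$ and afterwards may evaluate $f_t$ on any set.

A *comparator sequence* is any fixed sequence $X_1^*,\dots,X_T^*\subseteq[n]$. Its *path-length* is $P=\sum_{t=1}^{T-1}|X_t^*\triangle X_{t+1}^*|$. The tracking regrets for minimization and unconstrained maximization are, respectively,

$$R_T=\sum_{t=1}^T\bigl(f_t(X_t)-f_t(X_t^*)\bigr),\qquad R_T^{1/2}=\sum_{t=1}^T\Bigl(\tfrac12f_t(X_t^*)-f_t(X_t)\Bigr).$$

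We write $\chi(X)$ for the indicator vector of $X$ and put $x_t^*=\chi(X_t^*)$. The symbol $\odot$ denotes the coordinatewise product, and $\Pi$ clips each coordinate to $[0,1]$.

## 3 PRELIMINARIES

We need two standard facts, and we prove both.

### 3.1 Greedy Vectors

Fix an ordering $\sigma(1),\dots,\sigma(n)$ of $[n]$, with prefixes $S_i=\{\sigma(1),\dots,\sigma(i)\}$ and $S_0=\emptyset$. The *greedy vector* $g\in\mathbb R^n$ of $f$ for this ordering has entries $g_{\sigma(i)}=f(S_i)-f(S_{i-1})$.

**Lemma 1.** *Let $g$ be a greedy vector of a submodular function $f\colon2^{[n]}\to[0,1]$. Then*

*(a) $g^\top\chi(X)\le f(X)-f(\emptyset)$ for all $X$, with equality if $X$ is a prefix;*

*(b) $\|g\|_2^2\le2$.*

*Proof.* For $\sigma(i)\in X$, submodularity gives $g_{\sigma(i)}\le f(X\cap S_i)-f(X\cap S_{i-1})$, with equality if $X$ is a prefix. Summing over these $i$ proves (a).

Now take $X=\{i\mid g_i>0\}$. By (a), the positive entries of $g$ sum to at most $f(X)-f(\emptyset)\le1$. The absolute values of the other entries sum to $g^\top\chi(X)-g^\top\chi([n])\le f(X)-f([n])\le1$. Each group therefore contributes at most $1$ to $\|g\|_2^2$. □

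### 3.2 Online Gradient Descent

**Lemma 2.** *Let $\eta>0$ and $\ell_1,\dots,\ell_T\in\mathbb R^m$. Put $z_1=\mathbf0$ and $z_{t+1}=\Pi(z_t-\eta\ell_t)$. For all $v_1,\dots,v_T\in\{0,1\}^m$, with $v_0=\mathbf0$,*

$$\sum_{t=1}^T\ell_t^\top(z_t-v_t)\le\frac\eta2\sum_{t=1}^T\|\ell_t\|_2^2+\frac1{2\eta}\sum_{t=1}^T\|v_t-v_{t-1}\|_1 .$$

*Proof.* Clipping does not increase the distance to $v_t$. Flipping bit $i$ of a binary vector $v$ changes $\|z_t-v\|_2^2$ by $|2z_{ti}-1|\le1$ in absolute value. Hence

$$\begin{aligned}\|z_{t+1}-v_t\|_2^2&\le\|z_t-v_t\|_2^2-2\eta\,\ell_t^\top(z_t-v_t)+\eta^2\|\ell_t\|_2^2\\&\le\|z_t-v_{t-1}\|_2^2+\|v_t-v_{t-1}\|_1-2\eta\,\ell_t^\top(z_t-v_t)+\eta^2\|\ell_t\|_2^2 .\end{aligned}$$

Sum over $t$, use $z_1=v_0$, and divide by $2\eta$. □

## 4 PROPOSED ALGORITHMS

### 4.1 Online Submodular Minimization

**Theorem 1.** *For every comparator sequence, Algorithm 1 satisfies*

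$$\mathbb E[R_T]\le3\sqrt{T(n+P)}.$$

**Editing a Prediction** An *edit* is a pair $z=(a,b)\in[0,1]^n\times[0,1]^n$. It transforms a prediction $h\in[0,1]^n$ into

$$F(h,z)=h+a\odot(\mathbf1-h)-b\odot h .$$

The $i$-th coordinate of $F(h,z)$ is a convex combination of $a_i$ and $1-b_i$, so $F(h,z)\in[0,1]^n$. The map is affine in $z$, and for all $h,x\in[0,1]^n$,

$$F(h,\mathbf0)=h,\qquad F\bigl(h,(x,\mathbf1-x)\bigr)=x. \tag{1}$$

The algorithm applies $d$ edits in succession and trains the $j$-th by gradient descent with rate $2^{-j}$.

---

**Algorithm 1** Online submodular minimization by successive edits

Set $d=\lceil\frac12\log_2T\rceil+1$ and $z_1^{(1)}=\dots=z_1^{(d)}=\mathbf0\in\mathbb R^{2n}$. For $t=1,\dots,T$:

1. Set $x_t^{(0)}=\mathbf0$ and $x_t^{(j)}=F(x_t^{(j-1)},z_t^{(j)})$ for $j=1,\dots,d$. Let $x_t=x_t^{(d)}$.
2. Draw $u_t$ uniformly from $[0,1]$ and play $X_t=\{i\mid x_{ti}\ge u_t\}$.
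3. Order $[n]$ by decreasing $x_{ti}$, breaking ties by index. Let $g_t$ be the greedy vector of $f_t$ for this ordering.
4. For each $j\in[d]$, set $z_{t+1}^{(j)}=\Pi(z_t^{(j)}-2^{-j}\ell_t^{(j)})$, where
$$\ell_t^{(j)}=\bigl(g_t\odot(\mathbf1-x_t^{(j-1)}),\;-g_t\odot x_t^{(j-1)}\bigr).$$

---

*Proof of Theorem 1.* Put

$$r_j=\sum_{t=1}^Tg_t^\top(x_t^{(j)}-x_t^*),\qquad V=\frac12\sum_{t=1}^T\|g_t\|_2^2,\qquad D=n+2P .$$

The set $X_t$ is a prefix of the ordering in Step 3, so Lemma 1(a) gives $f_t(X_t)-f_t(X_t^*)\le g_t^\top(\chi(X_t)-x_t^*)$. Neither $g_t$ nor $x_t$ depends on $u_t$, and the mean of $\chi(X_t)$ over $u_t$ is $x_t$. Thus $\mathbb E[R_T]\le\mathbb E[r_d]$.

Fix $j\in[d]$. By the definitions of $F$ and $\ell_t^{(j)}$, every edit $v$ satisfies

$$\ell_t^{(j)\top}(z_t^{(j)}-v)=g_t^\top\bigl(x_t^{(j)}-F(x_t^{(j-1)},v)\bigr).$$

Also $\|\ell_t^{(j)}\|_2\le\|g_t\|_2$, since $(1-h)^2+h^2\le1$ for $h\in[0,1]$. Apply Lemma 2 first with $v_t=\mathbf0$, and then with $v_t=(x_t^*,\mathbf1-x_t^*)$. The total movement $\sum_t\|v_t-v_{t-1}\|_1$ is $0$ in the first case and $D$ in the second. By (1), the two conclusions read

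$$r_j-r_{j-1}\le2^{-j}V,\qquad r_j\le2^{-j}V+2^{j-1}D .$$

Add the second inequality for $j$ to the first inequality for each of $j+1,\dots,d$. Since $\sum_{k\ge j}2^{-k}=2^{1-j}$, writing $s=2^{j-1}$ gives

$$r_d\le\frac Vs+sD\qquad\text{for every }s\in\{1,2,4,\dots,2^{d-1}\}. \tag{2}$$

If $D>T$, the theorem follows from $R_T\le T\le\sqrt{TD}$. Otherwise $1\le\sqrt{T/D}\le2^{d-1}$, so some $s$ in (2) is within a factor $\sqrt2$ of $\sqrt{T/D}$. Lemma 1(b) gives $V\le T$, and therefore

$$\mathbb E[r_d]\le\frac Ts+sD\le\Bigl(\sqrt2+\frac1{\sqrt2}\Bigr)\sqrt{TD}\le3\sqrt{T(n+P)}. \tag{3}$$

This proves the theorem. □

### 4.2 Online Unconstrained Nonmonotone Submodular Maximization

Inequality (2) holds for arbitrary vectors $g_t$. To handle maximization, we therefore change only the rounding and the feedback.

---

**Algorithm 2** Online unconstrained maximization by successive edits

Run Algorithm 1 with Steps 2 and 3 replaced as follows. The round index $t$ is suppressed.

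2. Include each $i$ in $X$ independently with probability $q_i=\frac14+\frac12x_i$, and play $X$.
3. For $0\le i\le n$, let $A_i=X\cap[i]$ and $B_i=X\cup([n]\setminus[i])$. For $i\in[n]$, compute
$$\alpha_i=f(A_{i-1}\cup\{i\})-f(A_{i-1}),\qquad\beta_i=f(B_{i-1}\setminus\{i\})-f(B_{i-1}),$$
and $c_i=q_i\beta_i-(1-q_i)\alpha_i$. Set $g=c/\sqrt6$.

---

**Theorem 2.** *For every comparator sequence, Algorithm 2 satisfies*

$$\mathbb E[R_T^{1/2}]\le4\sqrt{T(n+P)}.$$

The probabilities $q_i$ are those of Matsuoka et al. (2021), and $c_i$ is the difference of their two expert losses. Part (a) of the next lemma is a form of their Lemma 4, which we prove by the double greedy argument of Buchbinder et al. (2015). Part (b) saves the factor $\sqrt n$. Harvey et al. (2020) obtained the corresponding saving for static regret.

**Lemma 3.** *Fix a submodular $f\colon2^{[n]}\to[0,1]$, a vector $x\in[0,1]^n$, and a set $X^*$ with indicator $x^*$. Then Steps 2 and 3 of Algorithm 2 satisfy*

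*(a) $f(X^*)-2\,\mathbb E[f(X)]\le\mathbb E[c^\top(x-x^*)]$;*

*(b) $\mathbb E\|c\|_2^2\le12$.*

*Proof.* (a) Let $O_i=A_i\cup(X^*\setminus[i])$ and $\Psi_i=f(O_i)+\frac12(f(A_i)+f(B_i))$. Then $\Psi_0\ge f(X^*)$ and $\Psi_n=2f(X)$.

Condition on $A_{i-1}$, which determines $\alpha_i$, $\beta_i$, and $c_i$. Since $A_{i-1}\subseteq O_{i-1}\setminus\{i\}\subseteq B_{i-1}\setminus\{i\}$, the marginal value of $i$ at $O_{i-1}\setminus\{i\}$ is at least $-\beta_i$ and at most $\alpha_i$. In particular, $\alpha_i+\beta_i\ge0$.

The conditional mean of $f(O_{i-1})-f(O_i)$ is thus at most $(1-q_i)\alpha_i$ if $i\in X^*$, and at most $q_i\beta_i$ otherwise. In both cases the bound equals $q_i\beta_i-c_ix_i^*$. Using $x_i=2q_i-\frac12$, we obtain

$$\begin{aligned}\mathbb E[\Psi_{i-1}-\Psi_i\mid A_{i-1}]&\le q_i\beta_i-c_ix_i^*-\tfrac12\bigl(q_i\alpha_i+(1-q_i)\beta_i\bigr)\\&=c_i(x_i-x_i^*)-2\bigl(q_i-\tfrac12\bigr)^2(\alpha_i+\beta_i)\\&\le c_i(x_i-x_i^*).\end{aligned}$$

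Take expectations and sum over $i$.

(b) Convexity of the square and $q_i\in[\frac14,\frac34]$ give

$$c_i^2\le q_i\beta_i^2+(1-q_i)\alpha_i^2\le3\bigl(q_i\alpha_i^2+(1-q_i)\beta_i^2\bigr).$$

The event $i\in X$ has probability $q_i$ and is independent of $(\alpha_i,\beta_i)$. Hence

$$\mathbb E\|c\|_2^2\le3\,\mathbb E\Bigl[\sum_{i\in X}\alpha_i^2+\sum_{i\notin X}\beta_i^2\Bigr].$$

Now $(\alpha_i)_{i\in X}$ is a greedy vector of $f$ on the ground set $X$. Likewise, $(\beta_i)_{i\notin X}$ is a greedy vector of the submodular function $S\mapsto f([n]\setminus S)$ on the ground set $[n]\setminus X$. By Lemma 1(b), each sum is at most $2$. □

*Proof of Theorem 2.* Define $r_d$, $V$, and $D$ as before. The case $D>T$ is again trivial. Otherwise, apply Lemma 3 in each round, conditionally on the past and on $f_t$. Part (b) gives $\mathbb E[V]\le T$, so taking expectations in (2) yields (3). Part (a) then gives

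$$\mathbb E[R_T^{1/2}]\le\frac{\sqrt6}{2}\,\mathbb E[r_d]\le\frac{3\sqrt6}{2}\sqrt{T(n+P)}\le4\sqrt{T(n+P)}.\qquad\square$$

### 4.3 Time Complexity

Applying and updating the edits takes $O(nd)$ arithmetic operations per round, where $d=O(\log(2T))$. Algorithm 1 also sorts $n$ numbers and makes $n+1$ function evaluations. Algorithm 2 makes at most $2n+2$ evaluations. Both run in $\tilde O(n\cdot\mathrm{EO})$ time per round.

## 5 CONCLUSION

Optimal tracking regret for online submodular minimization follows from the basic inequality for gradient descent once the learners act on edits of a prediction. The argument uses the product structure of the cube. It would be interesting to find an equally short treatment under a size constraint, where one wants only logarithmic dependence on $n$.

## References

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

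N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5):1384–1402, 2015.

A. Cutkosky. Combining online learning guarantees. In *Conference on Learning Theory*, 2019.

A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In *International Conference on Machine Learning*, 2020.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. In *Conference on Learning Theory*, 2007.

N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. In *Advances in Neural Information Processing Systems*, 2020.

E. Hazan and S. Kale. Online submodular minimization. *Journal of Machine Learning Research*, 13:2903–2922, 2012.

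A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *Conference on Learning Theory*, 2022.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *Advances in Neural Information Processing Systems*, 2011. Full version: arXiv:1008.3672.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

T. Matsuoka, S. Ito, and N. Ohsaka. Tracking regret bounds for online submodular optimization. In *International Conference on Artificial Intelligence and Statistics*, PMLR 130, 2021.

S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. In *Advances in Neural Information Processing Systems*, 2024.

Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

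L. Zhang, W. Jiang, J. Yi, and T. Yang. Smoothed online convex optimization based on discounted-normal-predictor. arXiv:2205.00741, 2022.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *Advances in Neural Information Processing Systems*, 2018.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

## A THE ORIGINAL MINIMIZATION ALGORITHM

This appendix is not needed for Theorems 1 and 2. It follows the argument of Matsuoka et al. (2021) for their own Algorithm 1, and shows the expert analysis that Section 4.1 avoids.

That algorithm keeps $N=\lceil\log_2T\rceil+4$ gradient descent iterates $y_t^{(j)}$, started at $\mathbf0$, with rates $\eta_j=\sqrt{n2^{-j}}$. It applies Steps 2 and 3 of our Algorithm 1 to the average $x_t=\sum_jw_{tj}y_t^{(j)}/W_t$, where

$$w_{tj}=\exp\Bigl(-\frac\gamma4\sum_{\tau<t}g_\tau^\top y_\tau^{(j)}\Bigr),\qquad W_t=\sum_{j=1}^Nw_{tj},\qquad\gamma=\sqrt{\frac{\log N}{T}}.$$

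Since $n\le n+P\le nT$, some $\eta_j$ is within a factor $\sqrt2$ of $\sqrt{(n+P)/(2T)}$. For this $j$, Lemmas 1 and 2 give

$$\sum_tg_t^\top(y_t^{(j)}-x_t^*)\le\eta_jT+\frac{n+P}{2\eta_j}\le\frac32\sqrt{T(n+P)}.$$

The proof of Lemma 1(b) shows that $|g_t^\top y|\le1$ on $[0,1]^n$. Hoeffding's lemma states that $\log\mathbb E e^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2/2$ for real $\lambda$ and $Z\in[-1,1]$. It gives $\log(W_{t+1}/W_t)\le-\frac\gamma4g_t^\top x_t+\frac{\gamma^2}{32}$. Summing, with $W_1=N$ and $W_{T+1}\ge w_{T+1,j}$, we get

$$\sum_tg_t^\top(x_t-y_t^{(j)})\le\frac{4\log N}{\gamma}+\frac{\gamma T}{8}\le5\sqrt{T\log N}.$$

Add the two bounds and use $N\le(5+\log T)^2$. The Cauchy–Schwarz inequality and the rounding step in the proof of Theorem 1 yield

$$\mathbb E[R_T]\le8\sqrt{T\bigl(n+P+\log(5+\log T)\bigr)},$$

which implies their Theorem 2 as literally stated.
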